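\documentclass[reqno,11pt]{amsart}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\bs}{\boldsymbol}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\av}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\wick}[1]{{:}\,#1\,{:}}

\title[Optimal inference from total counts]{Optimal parameter inference for age-structured\\ branching processes from total counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper concerns a stationary Poisson branching process with any number of age groups, of which only the total size is recorded. We show that, outside a null set, moments of order at most three determine all survival probabilities, fertilities and immigration rates, and we give an explicit, asymptotically normal estimator. We then determine what can be learned from $N$ counts of a population whose size is of order $V$. If at least three age groups receive immigrants, consistent estimation is possible if and only if $N/V\to\infty$. For large populations the optimal error is then of order $\sqrt{V/N}$, and moment estimators come arbitrarily close to the exact efficiency bound. The lower bounds follow from a local asymptotic normality theorem for Poisson cluster processes: if the cumulants of two such processes first differ at order $r\ge3$, the number of observations needed to tell them apart is of order $V^{r-2}$.
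\end{abstract}

\maketitle

\section{Introduction}

In this paper we study a population made up of juveniles and $K$ groups of adults. Survival and fertility depend on age, and immigrants enter a given set $\A$ of age groups. With $W_n^{(a)}$ the size of group $a$ at time $n$, the data are the totals
\[Z_n:=W_n^{(0)}+\dots+W_n^{(K)},\qquad n=1,\dots,N.\]
We ask whether the age-specific rates can be recovered from these totals, and how long the record must be.

Inference for structured populations usually rests on data that separate the classes \cite{Cas,Gut}. Baldassarri, Mandjes and Wang \cite{BMW} challenged the belief that such data are indispensable. For $K=1$ and juvenile immigration, they estimate the three parameters from $\E[Z_n]$, $\E[Z_n^2]$ and $\E[Z_nZ_{n+1}]$. They also formulate the model with general $K$ and $\A$, and argue that the method of moments carries over. Identifiability of that model is not settled there, and the comparison with likelihood-based procedures is listed as an open direction.

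\medskip

Our main results address both questions. We multiply the immigration rates by a factor $V\ge1$, so that $V$ measures the size of the population. For every $K$, and all parameters outside a closed null set, we prove the following.

\begin{itemize}
\item[(1)] The moments of order at most three of $3K+2$ consecutive counts determine all parameters. The inversion takes three linear systems and one monotone scalar equation. The resulting estimator is asymptotically normal, with error of order $\sqrt{V/N}$ (Theorems~\ref{thm:id} and~\ref{thm:an}).
\item[(2)] The mean and the autocovariances determine the parameters locally if and only if $|\A|\le2$. If $|\A|\ge3$, then \emph{no} estimator is consistent unless $N/V\to\infty$ (Lemma~\ref{lem:gen} and Theorem~\ref{thm:opt}).
\item[(3)] For $|\A|\ge3$ and $V\to\infty$ we find the local asymptotic minimax bound, including its constant. Estimators based on moments of order at most three come arbitrarily close to it (Theorem~\ref{thm:opt}).
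\end{itemize}

So totals do identify the model. However, when $K\ge2$ and all groups receive immigrants, every single survival probability and fertility requires a record that is long compared with the population size. The net reproduction number, in contrast, can be estimated with error $O_\PP(N^{-1/2})$ whatever that size.

The main tool is an expansion of the likelihood ratio of two Poisson cluster processes at high intensity (Theorem~\ref{thm:lan}). It holds at every order $r\ge3$, and gives the exact limiting error of the best test based on $\tau V^{r-2}$ observations (Corollary~\ref{cor:test}).

\medskip

Several strands of earlier work are related to ours. Identifiability of a partially observed multitype process is studied in \cite{LDG}, and moment estimators for a branching network in \cite{HMW}. Fluctuations of population sizes are used to estimate lifetimes in \cite{Ola}. For supercritical processes, the approach to Gaussian behavior is known to rule out consistent estimation of some parameters \cite{Loc,BHK}. The idea that higher-order spectra can resolve second-order ambiguities is classical for linear time series \cite{LR}.

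The closest predecessors of our lower bounds concern independent observations. Duval \cite{Duv} showed that a compound Poisson law can no longer be estimated when the number of jumps per observation outgrows the sample size. Carpentier, Duval and Mariucci \cite{CDM} obtained sharp total variation bounds for L\'evy increments in terms of third and fourth cumulants. In multi-reference alignment, the first moment that differs governs the sample complexity \cite{BNR}. For $r=3$, our information formula has the form of the bispectral Fisher information that cosmologists derive by a perturbation expansion \cite{Bab}.

For dependent counts one cannot reduce the problem to a single observation. An Edgeworth expansion would have to hold in dimension $N$, which exceeds the number $V$ of summands. We avoid such expansions by interpolating between the two cluster intensities, and we control the interpolation with the Fock space identity of Last and Penrose \cite{LP}.

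\medskip

Section~\ref{sec:mod} describes the model, constructs the estimator and proves identifiability. Section~\ref{sec:an} establishes asymptotic normality. The likelihood expansion is proved in Section~\ref{sec:lan} and applied in Section~\ref{sec:opt}. Section~\ref{sec:ext} treats other observation schemes and offspring laws, and Section~\ref{sec:disc} lists what remains open.

\section{Model and estimator}\label{sec:mod}

We work with the Poisson version of the model in \cite[Section 4.2]{BMW}.

\subsection{Model description, observation scheme}
Fix $K\ge1$ and a set $\A\subseteq\{0,\dots,K\}$ containing $0$. Given the history $\mathscr F_n$ up to time $n$, the entries of $\bs W_{n+1}$ are independent, with
\[
W^{(0)}_{n+1}\sim{\rm Poisson}\Big(V\lambda_0+\sum_{a=1}^K\nu_aW_n^{(a)}\Big),\qquad
W^{(a)}_{n+1}\sim{\rm Poisson}(V\lambda_a)*{\rm Bin}\big(W_n^{(a-1)},p_a\big)
\]
for $a=1,\dots,K$. Here $p_a\in(0,1)$ and $\nu_a>0$, while $\lambda_a>0$ for $a\in\A$ and $\lambda_a=0$ otherwise. Put $\nu_0:=0$, $p_{K+1}:=0$, and
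\[\ell_0:=1,\qquad \ell_a:=p_1\cdots p_a,\qquad f_a:=\nu_a\ell_a .\]
We impose the stability condition
\begin{equation}\varrho:=f_1+\dots+f_K<1,\tag{S}\label{S}\end{equation}
and take the process to be stationary. The parameter $\bs\theta=(\bs p,\bs\nu,(\lambda_a)_{a\in\A})$ ranges over an open set $\Theta\subset\mathbb R^d$, where $d=2K+|\A|$. The factor $V$ only sets the unit in which immigration is measured.

We have $\E[\bs W_{n+1}\,|\,\mathscr F_n]=V\bs\lambda+D\bs W_n$, where $D$ is the Leslie matrix with first row $(\nu_0,\dots,\nu_K)$ and subdiagonal $(p_1,\dots,p_K)$. It satisfies
\begin{equation}\label{eq:char}\det(I-zD)=1-\sum_{a=1}^Kf_az^{a+1}.\end{equation}
The stationary mean is $V\bs\mu$ with $\bs\mu=(I-D)^{-1}\bs\lambda$. For $h\ge0$ we have ${\rm Cov}(Z_0,Z_h)=V\gamma(h)$, where
\begin{equation}\label{eq:cov}
\gamma(h)=\bs1^\top D^hS\bs1,\qquad S=DSD^\top+{\rm diag}\big(\mu_0,\ \mu_1-p_1^2\mu_0,\ \dots,\ \mu_K-p_K^2\mu_{K-1}\big).
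\end{equation}

\subsection{Cluster representation}
As for Hawkes processes \cite{HO}, we group individuals by their immigrant ancestor. Let $\mathscr C$ be the countable set of finitely supported sequences $y:\mathbb Z\to\mathbb N_0$ with $y_0\ge1$ and $y_n=0$ for $n<0$. Write
\[|y|:=\sum_ny_n,\qquad \|y\|:=\max\{|y|,\,1+\max{\rm supp}\,y\},\]
and let $e\in\mathscr C$ be the sequence with $|e|=1$. A \emph{cluster law} is a measure $\pi$ on $\mathscr C$ such that, for some $c>0$,
\begin{equation}\pi(e)\ge c,\qquad\sum_y\pi(y)\,{\rm e}^{c\|y\|}<\infty.\tag{C}\label{C}\end{equation}
Its \emph{cluster process} is $Z_n=\sum_{s\in\mathbb Z}\sum_y\eta_{s,y}\,y_{n-s}$, with independent $\eta_{s,y}\sim{\rm Poisson}(V\pi(y))$. The joint cumulant of $Z_{i_1},\dots,Z_{i_k}$ equals $V\kappa_k(i_1,\dots,i_k)$, where
\begin{equation}\label{eq:kappa}
\kappa_k(i_1,\dots,i_k)=\kappa_k[\pi](i_1,\dots,i_k):=\sum_{s,y}\pi(y)\,y_{i_1-s}\cdots y_{i_k-s}.
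\end{equation}
We also use this notation for signed measures, and write $\gamma(h)=\kappa_2(0,h)$. By \eqref{C}, $\kappa_k$ decays exponentially in the diameter of $\{i_1,\dots,i_k\}$.

In our model, let $C^{(a)}_n$ be the size at time $n$ of the family founded at time $0$ by one individual of age $a$. The total population is the cluster process of
\[\pi_{\bs\theta}(y):=\sum_a\lambda_a\,\PP(C^{(a)}=y).\]
The quantities $\psi_a(t):=\E\,{\rm e}^{t|C^{(a)}|}$ and $M_a:=\E|C^{(a)}|<\infty$ satisfy
\begin{equation}\label{eq:psi}
\psi_a={\rm e}^t\,(1-p_{a+1}+p_{a+1}\psi_{a+1})\,{\rm e}^{\nu_a(\psi_0-1)},\qquad M_a=1+p_{a+1}M_{a+1}+\nu_aM_0 .
\end{equation}
For small $t>0$ the vector $(1+2tM_a)_a$ is a supersolution of the first system, so it bounds $(\psi_a(t))_a$. Also $\|C^{(a)}\|=|C^{(a)}|$ and $\pi_{\bs\theta}(e)\ge\lambda_0(1-p_1)$. Hence \eqref{C} holds locally uniformly in $\bs\theta$.

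Each $\pi_{\bs\theta}(y)$ is a finite positive combination of terms $\lambda_a\prod_bp_b^{i_b}(1-p_b)^{j_b}\nu_b^{k_b}{\rm e}^{-l_b\nu_b}$ with $i_b,j_b,k_b,l_b\le|y|$. It follows that the cumulants are smooth in $\bs\theta$, and that on the common support of the $\pi_{\bs\theta}$ we have, locally uniformly,
\begin{equation}\label{eq:score}|\partial_{\bs\theta}\log\pi_{\bs\theta}(y)|\le C|y|.\end{equation}

\subsection{Estimator}
For $L\ge3K+1$ we use the vector
\[\bs m_L=\bs m_L(\bs\theta):=\big(\kappa_1;\ \ \gamma(h),\ 0\le h\le2K+1;\ \ \kappa_3(0,h,k),\ 0\le h\le k\le L\big),\]
and we write $\bs m:=\bs m_{3K+1}$. We recover $\bs\theta$ from $\bs m$ in four steps.

\smallskip
(a) \emph{The products $f_a$.} Let $\tilde Z_n:=Z_n-\E[Z_n]$ and $U_n:=\tilde Z_n-\sum_af_a\tilde Z_{n-a-1}$. By \eqref{eq:char} and the Cayley--Hamilton theorem,
\begin{equation}\label{eq:U}\E[U_n\,|\,\mathscr F_{n-K-1}]=0.\end{equation}
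This gives the Yule--Walker equations
\begin{equation}\label{eq:YW}\sum_{a=1}^Kf_a\,\gamma(h-a-1)=\gamma(h),\qquad h\ge K+1.\end{equation}
Those with $h=K+2,\dots,2K+1$ form a linear system for $\bs f$, with matrix $H:=(\gamma(K+i-a))_{i,a=1}^K$.

\smallskip
(b) \emph{A second system with the same matrix.} Define
\[g_a:=M_0+\sum_{b=1}^a(1-p_b)M_b,\qquad a=1,\dots,K.\]

\begin{lemma}\label{lem:tilt}
For all $\bs\theta\in\Theta$ and $h\ge K+1$,
\begin{equation}\label{eq:YW3}
\sum_{a=1}^Kf_ag_a\,\gamma(h-a-1)=\frac1{(1-\varrho)V}\sum_{k=h-K}^{h+K}\E[\tilde Z_0U_hU_k].
\end{equation}
\end{lemma}

\begin{proof}
We use the familiar fact that exponential tilting by total progeny preserves the branching property. For $t\le0$, weight the law of the family $C^{(a)}$ by ${\rm e}^{t|C^{(a)}|}/\psi_a(t)$. The weight factorizes over the subfamilies that start at time $1$. So these remain independent and are tilted in the same way, the founder's survival remains independent of its offspring, and the offspring number remains Poisson. Thus ${\rm e}^{t|y|}\pi_{\bs\theta}(y)=\pi_{\bs\theta(t)}(y)$, where $\bs\theta(t)\in\Theta$ is given by
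\[p_a(t)=\frac{p_a\psi_a(t)}{1-p_a+p_a\psi_a(t)},\qquad\nu_a(t)=\nu_a\psi_0(t),\qquad\lambda_a(t)=\lambda_a\psi_a(t).\]
At $t=0$ the derivative of $\log f_a(t)$ is $g_a$. By \eqref{eq:kappa}, the derivative of $\gamma_{\bs\theta(t)}(h)$ is $\sum_{k\in\mathbb Z}\kappa_3(0,h,k)$. Differentiating \eqref{eq:YW} along $\bs\theta(t)$ therefore yields
\[V\sum_af_ag_a\gamma(h-a-1)=\sum_{k\in\mathbb Z}\E[\tilde Z_0U_h\tilde Z_k]=\frac1{1-\varrho}\sum_{k\in\mathbb Z}\E[\tilde Z_0U_hU_k].\]
The terms with $|k-h|>K$ vanish by \eqref{eq:U}, applied with $n=\max\{h,k\}$.
\end{proof}

For $h=K+2,\dots,2K+1$, the right-hand side of \eqref{eq:YW3} depends only on $\bs f$ and on third cumulants at times at most $3K+1$ apart. If $H$ is invertible, $\bs m$ therefore determines $\bs g$.

\smallskip
(c) \emph{Survival and fertility.} Put $c_a:=\nu_aM_0$. By \eqref{eq:psi} we have $p_bM_b=M_{b-1}-1-c_{b-1}$, and hence $g_a=M_a+a+\sum_{b<a}c_b$. So $M_1=g_1-1$ and, for $a=2,\dots,K$,
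\begin{equation}\label{eq:shoot}
M_a=g_a-a-\sum_{b=1}^{a-1}c_b,\qquad p_a=1-\frac{g_a-g_{a-1}}{M_a},\qquad c_a=\frac{f_a\,c_{a-1}}{f_{a-1}\,p_a}.
\end{equation}
Since $M_K=1+c_K$, we also have
\begin{equation}\label{eq:end}c_1+\dots+c_K=g_K-K-1.\end{equation}
Run the recursion \eqref{eq:shoot} from a trial value $c_1=x>0$, and call $x$ \emph{admissible} if $M_a>g_a-g_{a-1}$ at every step. Solve \eqref{eq:end} for an admissible $x$. As $M_0=1+p_1M_1$, the remaining rates are
\[p_1=\frac{f_1}{c_1-f_1M_1},\qquad\nu_a=\frac{f_a}{\ell_a}.\]

\smallskip
(d) \emph{Immigration.} By \eqref{eq:cov}, $(\gamma(0),\dots,\gamma(K))^\top=\Lambda\,(\lambda_0,\dots,\lambda_K)^\top$ for a square matrix $\Lambda$ that depends only on $(\bs p,\bs\nu)$. Solve this system and keep the entries indexed by $\A$.

\smallskip
Let $\Psi$ be the map defined by (a)--(d), with an arbitrary value where a step cannot be carried out.

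\begin{theorem}[Identifiability]\label{thm:id}
Suppose that $H$ and $\Lambda$ are invertible at $\bs\theta\in\Theta$. Then no other point of $\Theta$ has the moment vector $\bs m(\bs\theta)$. Moreover, $\Psi$ is smooth near $\bs m(\bs\theta)$, and $\Psi\circ\bs m$ is the identity near $\bs\theta$.
\end{theorem}

\begin{proof}
Any parameter with the same moment vector has the same $H$, and hence the same $\bs f$ and $\bs g$. Its value of $c_1$ is an admissible root of \eqref{eq:end}.

We have $f_a>0$ and $g_a>g_{a-1}$. By induction on $a$, the values $x$ that pass steps $2,\dots,a$ of \eqref{eq:shoot} form an open interval with left endpoint $0$. On it $M_a$ and $p_a$ have negative derivatives in $x$, and $c_1,\dots,c_a$ have positive derivatives. So the left-hand side of \eqref{eq:end} has derivative at least $1$ on the admissible interval, and the root is unique. This fixes $\bs p$ and $\bs\nu$, hence $\Lambda$, hence $\bs\lambda$.

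All the conditions used are open. The last two assertions thus follow from the implicit function theorem.
\end{proof}

With $\bar Z$ the sample mean, let $\hat\kappa_1:=\bar Z/V$ and
\[
\hat\kappa_3(0,h,k):=\frac1{V(N-k)}\sum_{n=1}^{N-k}(Z_n-\bar Z)(Z_{n+h}-\bar Z)(Z_{n+k}-\bar Z),
\]
and define $\hat\gamma(h)$ in the same way. Our estimator is
\[\hat{\bs\theta}_N:=\Psi(\hat{\bs m}).\]
Steps (a)--(c) are invariant under scaling of $\hat{\bs m}$, so the estimates of $\bs p$ and $\bs\nu$ do not involve $V$.

\subsection{What second moments miss}
By \eqref{eq:YW}, the mean and all autocovariances are functions of
\[\Phi(\bs\theta):=\big(\kappa_1,\ f_1,\dots,f_K,\ \gamma(0),\dots,\gamma(K)\big)\in\mathbb R^{2K+2}.\]
Conversely, they determine $\Phi$ smoothly where $H$ is invertible. We call $\bs\theta$ \emph{regular} if
\begin{equation}\det H\ne0,\qquad\det\Lambda\ne0,\qquad{\rm rank}\ {\rm d}\Phi=\min\{d,2K+2\}.\tag{R}\label{R}\end{equation}
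Near a regular point, the level set of $\Phi$ is a manifold of dimension
\[q:=\max\{|\A|-2,\,0\},\]
with tangent space $\mathscr T_{\bs\theta}:=\ker{\rm d}\Phi$. The next lemma is proved in Appendix~\ref{app}.

\begin{lemma}[Genericity]\label{lem:gen}
All $\bs\theta\in\Theta$ outside the zero set of a nonzero polynomial are regular. If $K\ge2$ and $\A=\{0,\dots,K\}$, then outside such a set none of the coordinates $p_a$, $\nu_a$ $(1\le a\le K)$ vanishes identically on $\mathscr T_{\bs\theta}$.
\end{lemma}

\section{Asymptotic normality}\label{sec:an}

From now on $V=V_N$ may depend on $N$. We first prove a central limit theorem for a general cluster law that is valid for both bounded and growing $V$.

\subsection{Wick sums}
Let $\mathscr H_k$ be the Hilbert space of symmetric functions $u$ on $\mathbb Z^k$ that are invariant under a common shift of the arguments and have finite norm for
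\[\langle u,u'\rangle:=\sum_{i_2,\dots,i_k}u(0,i_2,\dots,i_k)\,u'(0,i_2,\dots,i_k).\]
We say that $u$ has \emph{range $L$} if it vanishes whenever two arguments are more than $L$ apart. Kernels of finite range are dense. Define
\[(\Gamma u)(\bs j):=\sum_{\bs i\in\mathbb Z^k}u(\bs i)\prod_{l=1}^k\gamma(j_l-i_l).\]
In Fourier variables, $\Gamma$ is multiplication by $s(\omega_1)\cdots s(\omega_k)$ on $\{\sum_l\omega_l=0\}$, where
\[s(\omega):=\sum_h\gamma(h){\rm e}^{{\rm i}h\omega}=\sum_y\pi(y)\Big|\sum_ny_n{\rm e}^{{\rm i}n\omega}\Big|^2\ge\pi(e).\]
So $\Gamma$ is bounded and positive, and has a bounded inverse.

The \emph{Wick product} $\wick{Z_{i_1}\cdots Z_{i_k}}$ is the derivative $\partial_{\xi_{i_1}}\cdots\partial_{\xi_{i_k}}$ at $\xi=0$ of ${\rm e}^{\xi\cdot Z}/\E\,{\rm e}^{\xi\cdot Z}$. It has mean zero. For $u\in\mathscr H_k$ of finite range, and $[N]:=\{1,\dots,N\}$, put
\[T_N(u):=\frac1{k!\,N^{1/2}V^{k/2}}\sum_{\bs i\in[N]^k}u(\bs i)\,\wick{Z_{i_1}\cdots Z_{i_k}}.\]

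\begin{lemma}\label{lem:clt}
Let $N\to\infty$ and $V\to V_\infty\in[1,\infty]$. Then any finite family of sums $T_N(u)$ converges in distribution, and with its covariances, to a centered normal vector. If $V_\infty=\infty$ and $u,u'\in\mathscr H_k$, the limiting covariance is $\langle u,\Gamma u'\rangle/k!$.
\end{lemma}

\begin{proof}
We use the diagram formula \cite{GS}: the joint cumulant of $j\ge2$ Wick products is a sum, over partitions of all their factors, of the product of the cumulants of the blocks. Only partitions that connect the $j$ products, and have no block inside a single product, appear.

Suppose there are $n$ factors in total. Each block has at least two elements, so a partition with $b$ blocks carries the power $V^{b-n/2}\le1$. By connectedness, finite range and the exponential decay of cumulants, the sum over all time indices but one converges absolutely. The partition thus contributes $V^{b-n/2}N^{1-j/2}({\rm const}+o(1))$.

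Hence cumulants of order $j\ge3$ tend to zero, and covariances converge. If $V\to\infty$, only the $k!$ pairings contribute to the covariance.
\end{proof}

\subsection{Main result}

\begin{theorem}[Asymptotic normality]\label{thm:an}
Suppose that $H$ and $\Lambda$ are invertible at $\bs\theta$. If $V\to V_\infty\in[1,\infty]$ and $N/V\to\infty$, then $\sqrt{N/V}\,(\hat{\bs\theta}_N-\bs\theta)$ converges in distribution to a centered normal vector. The estimates of $\bs f$ and $\varrho$ from step {\rm(a)} have error $O_\PP(N^{-1/2})$ for every sequence $V\ge1$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:clt}, $\epsilon:=\bar Z-V\kappa_1=O_\PP(\sqrt{V/N})$, and the time average of $\tilde Z_n\tilde Z_{n+h}$ is $V\gamma(h)+O_\PP(V/\sqrt N)$. Therefore
\begin{equation}\label{eq:low}\hat\kappa_1-\kappa_1=O_\PP(N^{-1/2}),\qquad\hat\gamma(h)-\gamma(h)=O_\PP(N^{-1/2}),\end{equation}
with leading terms that are multiples of Wick sums. This proves the last assertion.

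Expanding the product shows that $V\hat\kappa_3(0,h,k)$ is the time average of $\tilde Z_n\tilde Z_{n+h}\tilde Z_{n+k}$, minus $\epsilon V(\gamma(h)+\gamma(k)+\gamma(k-h))$, plus $O_\PP(V^{3/2}/N)$. Compare this with
\[\wick{Z_iZ_jZ_k}=\tilde Z_i\tilde Z_j\tilde Z_k-V\big(\gamma(i-j)\tilde Z_k+\gamma(i-k)\tilde Z_j+\gamma(j-k)\tilde Z_i\big)-V\kappa_3(i,j,k).\]
Extending $\hat\kappa_3$ by symmetry and shift invariance, we obtain for $u\in\mathscr H_3$ of finite range
\begin{equation}\label{eq:third}\tfrac16\sqrt{N/V}\,\langle u,\hat\kappa_3-\kappa_3\rangle=T_N(u)+o_\PP(1).\end{equation}
So $\sqrt{N/V}(\hat{\bs m}-\bs m)$ is asymptotically normal. Theorem~\ref{thm:id} and the delta-method complete the proof.
\end{proof}

\section{Likelihood ratios for large populations}\label{sec:lan}

This section concerns general cluster laws. We show that, when all cumulants below order $r$ agree, the log-likelihood ratio is asymptotically a Wick sum of degree $r$.

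\subsection{Main result}
Fix a cluster law $\pi$ and an integer $r\ge3$. The operator $\Gamma$, the sums $T_N(u)$ and the probability $\PP$ all refer to $\pi$.

\begin{theorem}[Local asymptotic normality]\label{thm:lan}
Let $N,V\to\infty$, put $\varepsilon_N:=(V^{r-2}/N)^{1/2}$, and let $\pi_N=\pi+\varepsilon_N\Delta_N$ be cluster laws. Suppose that $\Delta_N\to\Delta$ pointwise, that $\kappa_k[\Delta_N]=0$ for $1\le k<r$, and that for some $c>0$
\begin{equation}\label{eq:dom}
\inf_N\pi_N(e)\ge c,\qquad\sup_N\sum_y{\rm e}^{c\|y\|}\Big(\pi_N(y)+\frac{\Delta_N(y)^2}{\pi(y)+\pi_N(y)}\Big)<\infty,
\end{equation}
with $0/0:=0$. Put
\[\delta:=\kappa_r[\Delta],\qquad \mathcal I:=\frac1{r!}\langle\delta,\Gamma^{-1}\delta\rangle .\]
Let $\mathcal L_N$ be the log-likelihood ratio of $(Z_1,\dots,Z_N)$ for $\pi_N$ against $\pi$. Then, for every $\eta>0$,
\begin{equation}\label{eq:lan}
\lim_{u\to\Gamma^{-1}\delta}\ \limsup_{N\to\infty}\ \PP\big(|\mathcal L_N-T_N(u)+\mathcal I/2|>\eta\big)=0,
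\end{equation}
where $u\in\mathscr H_r$ has finite range. In particular, $\mathcal L_N$ converges in distribution to $\mathscr N(-\mathcal I/2,\mathcal I)$.
\end{theorem}

There is no upper limit on the growth of $N$ relative to $V$. The proof occupies the next two subsections. We first record a consequence.

\begin{corollary}[Sample complexity]\label{cor:test}
Let the cumulants of the cluster laws $\pi$ and $\pi'$ first differ at order $r\ge3$. Define $\mathcal I>0$ as above, with $\delta=\kappa_r[\pi'-\pi]$. If $N,V\to\infty$ and $N/V^{r-2}\to\tau\in[0,\infty]$, then the smallest sum of error probabilities of a test between $\pi$ and $\pi'$ converges to
\[2\,\PP\big(\mathscr N(0,1)>\tfrac12\sqrt{\tau\mathcal I}\,\big).\]
\end{corollary}

\begin{proof}
The smallest sum equals $\E\min\{1,{\rm e}^{\mathcal L_N}\}$. For $0<\tau<\infty$, apply Theorem~\ref{thm:lan} with $\Delta_N=(\pi'-\pi)/\varepsilon_N$, which tends to $\sqrt\tau(\pi'-\pi)$. The cases $\tau=0$ and $\tau=\infty$ follow because, for fixed $V$, the smallest sum is nonincreasing in $N$.
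\end{proof}

\subsection{Difference operators}
For $t\in[0,1]$ let $\pi_t:=\pi+t\varepsilon_N\Delta_N$, with expectation $\E_t$. After decreasing $c$, condition \eqref{C} holds for $\pi_t$ uniformly in $t$ and $N$.

Let $\mathscr X$ be the set of pairs $x=(s,y)$ for which the vector $(x(i))_{i\in[N]}:=(y_{i-s})_{i\in[N]}$ is nonzero. We write $x$ for this vector too, and put $\pi_t(x):=\pi_t(y)$. Then $Z=(Z_1,\dots,Z_N)$ is the sum of the points of a Poisson process on $\mathscr X$ with finite intensity $V\pi_t$. For $\bs x=(x_1,\dots,x_b)\in\mathscr X^b$, with $x_l=(s_l,y^l)$, put
\[\pi_t(\bs x):=\prod_l\pi_t(x_l),\qquad\|\bs x\|:=\sum_l\|y^l\|+\max_{l,l'}|s_l-s_{l'}|.\]

Fix $\varphi:\mathbb N_0^N\to[-1,1]$. Let $\nabla_x\varphi(z):=\varphi(z+x)-\varphi(z)$, and let $\nabla_i$ correspond to the $i$-th unit vector, that is, to $x=(i,e)$. These bounded operators commute, and
\begin{equation}\label{eq:semi}\E_t\,\varphi(Z)=\Big(\exp\Big(V\sum_x\pi_t(x)\nabla_x\Big)\varphi\Big)(0).\end{equation}
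For an operator $Q$ write $\av Q:=\E_t[(Q\varphi)(Z)]$. The Fock space identity \cite[Theorem 1.1]{LP}, which allows intensities with atoms, states that
\begin{equation}\label{eq:fock}
\sum_{b\ge0}\frac{V^b}{b!}\sum_{\bs x\in\mathscr X^b}\pi_t(\bs x)\,\av{\nabla_{x_1}\cdots\nabla_{x_b}}^2=\E_t\,\varphi(Z)^2\le1 .
\end{equation}

We have $\nabla_{x_1}\cdots\nabla_{x_b}=P_{\bs x}(\nabla)$, where $\nabla=(\nabla_1,\dots,\nabla_N)$ and
\[P_{\bs x}(w):=\prod_{l=1}^b\Big(\prod_{i=1}^N(1+w_i)^{x_l(i)}-1\Big).\]
Split $P_{\bs x}=P^\circ_{\bs x}+R_{\bs x}$, where $P^\circ_{\bs x}$ collects the terms of degree at most $r$. The next lemma bounds the remainder independently of the dimension $N$. Constants below do not depend on $N$, $V$, $t$ or $\varphi$.

\begin{lemma}\label{lem:rem}
For each $b\ge1$ and $\sigma>0$,
\[\sum_{\bs x\in\mathscr X^b}{\rm e}^{-\sigma\|\bs x\|}\,\pi_t(\bs x)\,\av{R_{\bs x}(\nabla)}^2\le C\,V^{-(r+1)}.\]
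\end{lemma}

\begin{proof}
For $\alpha\in\mathbb N_0^N$ let $\beta_\alpha:=(cV)^{|\alpha|}\av{\nabla^\alpha}^2/\alpha!$. Keeping only the points $(i,e)$ in \eqref{eq:fock} gives $\sum_\alpha\beta_\alpha\le1$. For a polynomial $Q=\sum_\alpha Q_\alpha w^\alpha$ put
\[\|Q\|_*^2:=\sum_\alpha Q_\alpha^2\,\frac{\alpha!}{(cV)^{|\alpha|}}.\]

Let $Q_{\bs x}:=R_{\bs x}$ if $\|\bs x\|\le\sqrt V$, and $Q_{\bs x}:=P_{\bs x}^\circ$ otherwise. With $X:=x_1+\dots+x_b$, the coefficient of $w^\alpha$ in $P_{\bs x}$ lies between $0$ and $X^\alpha/\alpha!$. Since $\sum_iX(i)^2\le\|\bs x\|^2$, the terms of degree $j$ contribute at most $(\|\bs x\|^2/(cV))^j/j!$ to $\|P_{\bs x}\|_*^2$. In both cases, therefore,
\[\|Q_{\bs x}\|_*^2\le C\,(\|\bs x\|^2/V)^{r+1}\le C\,V^{-(r+1)}{\rm e}^{\sigma\|\bs x\|/2}.\]

Write $\alpha\prec\bs x$ if $\alpha\ne0$ and ${\rm supp}\,\alpha\subseteq{\rm supp}\,X$. Only such $\alpha$ occur in $Q_{\bs x}$. The Cauchy--Schwarz inequality gives $\av{Q_{\bs x}(\nabla)}^2\le\|Q_{\bs x}\|_*^2\sum_{\alpha\prec\bs x}\beta_\alpha$, and so
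\[
\sum_{\bs x}{\rm e}^{-\sigma\|\bs x\|}\pi_t(\bs x)\av{Q_{\bs x}(\nabla)}^2\le C\,V^{-(r+1)}\sum_{\alpha\ne0}\beta_\alpha\sum_{\bs x:\,\alpha\prec\bs x}{\rm e}^{-\sigma\|\bs x\|/2}\pi_t(\bs x).
\]
Fix $i\in{\rm supp}\,\alpha$. Then $\alpha\prec\bs x$ forces $|s_l-i|\le\|\bs x\|$ for all $l$. The inner sum is thus at most $(\pi_t(\mathscr C)\sum_s{\rm e}^{-\sigma|s|/(2b)})^b\le C$. This proves the bound with $Q_{\bs x}$ in place of $R_{\bs x}$.

Finally, for $\|\bs x\|>\sqrt V$ we have $R_{\bs x}=P_{\bs x}-Q_{\bs x}$. By \eqref{eq:fock}, the corresponding sum for these $P_{\bs x}$ is at most $b!\,V^{-b}{\rm e}^{-\sigma\sqrt V}\le CV^{-(r+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lan}}
For a function $v$ on $[N]^r$ define
\[F(v):=\frac{V^{r/2}}{r!\sqrt N}\sum_{\bs i\in[N]^r}v(\bs i)\,\av{\nabla_{i_1}\cdots\nabla_{i_r}}.\]
By \eqref{eq:fock} and the Cauchy--Schwarz inequality,
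\begin{equation}\label{eq:F}|F(v)|\le C_0\Big(\frac1N\sum_{\bs i\in[N]^r}v(\bs i)^2\Big)^{1/2},\qquad C_0:=(r!\,c^r)^{-1/2}.\end{equation}
We express both the derivative in $t$ and the effect of a Wick sum through $F$. Fix $u\in\mathscr H_r$ of range $L$, put $\sigma:=c/4$, and let $0<t<1$. The error terms may depend on $u$.

\smallskip
(A) \emph{The derivative in $t$.} By \eqref{eq:semi} and the identity $\varepsilon_NV=V^{r/2}/\sqrt N$,
\[\frac{\rm d}{{\rm d}t}\E_t\,\varphi(Z)=\frac{V^{r/2}}{\sqrt N}\sum_{x\in\mathscr X}\Delta_N(x)\,\av{P^\circ_x(\nabla)+R_x(\nabla)}.\]
For $\alpha\neq0$, the coefficient of $w^\alpha$ in $P_x$ is $\prod_i\binom{x(i)}{\alpha_i}$. This is $x^\alpha/\alpha!$ plus a polynomial in $x$ of lower degree without constant term. Let $\delta_N:=\kappa_r[\Delta_N]$. Since $\kappa_k[\Delta_N]=0$ for $k<r$,
\[\sum_x\Delta_N(x)P_x^\circ(w)=\frac1{r!}\sum_{\bs i\in[N]^r}\delta_N(\bs i)\,w_{i_1}\cdots w_{i_r}.\]

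Put $t_*:=\min\{t,1-t\}$, so that $\pi_t\ge t_*(\pi+\pi_N)$. Each $y$ occurs in $\mathscr X$ with at most $N+\|y\|$ shifts. Hence \eqref{eq:dom} gives
\[\sum_x{\rm e}^{\sigma\|x\|}\,\frac{\Delta_N(x)^2}{\pi_t(x)}\le \frac{CN}{t_*}.\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:rem} with $b=1$,
\begin{equation}\label{eq:A}\frac{\rm d}{{\rm d}t}\E_t\,\varphi(Z)=F(\delta_N)+O\big((t_*V)^{-1/2}\big).\end{equation}
Also, \eqref{eq:dom} bounds $\sum_y{\rm e}^{c\|y\|}|\Delta_N(y)|$ uniformly in $N$. With the pointwise convergence, this yields $\|\delta_N-\delta\|\le\sum_y|\Delta_N(y)-\Delta(y)|\,|y|^r\to0$.

\smallskip
(B) \emph{The effect of a Wick sum.} Let $T_{N,t}(u)$ be the Wick sum formed under $\pi_t$. Tilting by ${\rm e}^{\xi\cdot Z}$ multiplies the intensity of $x$ by ${\rm e}^{\xi\cdot x}$. So, for small $\xi$, \eqref{eq:semi} gives
\[\frac{\E_t[\varphi(Z){\rm e}^{\xi\cdot Z}]}{\E_t\,{\rm e}^{\xi\cdot Z}}=\Big\langle\!\!\Big\langle\exp\Big(V\sum_x\pi_t(x)({\rm e}^{\xi\cdot x}-1)\nabla_x\Big)\Big\rangle\!\!\Big\rangle .\]
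Differentiating $r$ times at $\xi=0$, which \eqref{C} justifies, we find
\begin{equation}\label{eq:part}
\E_t[\varphi(Z)T_{N,t}(u)]=\sum_{\mathscr P}\frac{V^{b-r/2}}{r!\sqrt N}\sum_{\bs x\in\mathscr X^b}\pi_t(\bs x)\,G_{\mathscr P}(\bs x)\,\av{P_{\bs x}(\nabla)}.
\end{equation}
Here $\mathscr P=\{B_1,\dots,B_b\}$ runs over the partitions of $\{1,\dots,r\}$, and
\[G_{\mathscr P}(\bs x):=\sum_{\bs i\in[N]^r}u(\bs i)\prod_{l=1}^b\prod_{j\in B_l}x_l(i_j).\]

Let $n:=\sum_l\|y^l\|$. Then $|G_{\mathscr P}(\bs x)|\le Cn^r$, and $G_{\mathscr P}(\bs x)\neq0$ implies $\|\bs x\|\le L+2n$. For given $y^1,\dots,y^b$, this leaves at most $CNn^b$ choices of shifts. By \eqref{C},
\begin{equation}\label{eq:G}\sum_{\bs x}{\rm e}^{\sigma\|\bs x\|}\pi_t(\bs x)\,G_{\mathscr P}(\bs x)^2\le CN.\end{equation}

By \eqref{eq:G} and \eqref{eq:fock}, a partition with $b<r$ contributes $O(V^{(b-r)/2})=O(V^{-1/2})$ to \eqref{eq:part}. For the partition with $b=r$, \eqref{eq:G} and Lemma~\ref{lem:rem} allow us to replace $P_{\bs x}$ by $P_{\bs x}^\circ$, with error $O(V^{-1/2})$. In this case $P^\circ_{\bs x}(w)=\prod_l\sum_jx_l(j)w_j$. Since $r\ge3$, we have $\sum_x\pi_t(x)x(i)x(j)=\gamma(i-j)$ for all $t$. What remains is therefore $F(v_N)$, where
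\[v_N(\bs j):=\sum_{\bs i\in[N]^r}u(\bs i)\prod_l\gamma(j_l-i_l).\]
The $\ell^1$-norm of $v_N-\Gamma u$ over $[N]^r$ is at most $C\sum_{i\notin[N],\,j\in[N]}\gamma(i-j)\le C$. So \eqref{eq:F} gives
\begin{equation}\label{eq:B}\E_t[\varphi(Z)T_{N,t}(u)]=F(\Gamma u)+O(V^{-1/2}+N^{-1/2}).\end{equation}

\smallskip
(C) \emph{Integration.} Cumulants of order below $r$ do not depend on $t$. The cumulant of order $r$ enters a Wick product of degree $r$ only as a subtracted constant. With $T:=T_N(u)$, we thus have $T_{N,t}(u)=T-t\,a_N$, where
\[a_N:=\frac1{r!\,N}\sum_{\bs i\in[N]^r}u(\bs i)\,\delta_N(\bs i)\ \longrightarrow\ a(u):=\frac{\langle u,\delta\rangle}{r!}.\]

Let $\mathsf p_t$ be the mass function of $Z$ under $\pi_t$. It is strictly positive, and by \eqref{eq:semi} it is continuously differentiable in $t$ as an element of $\ell^1$. Combine \eqref{eq:F}, \eqref{eq:A} and \eqref{eq:B}, and take the supremum over $\varphi$. As $t_*^{-1/2}$ is integrable,
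\[\limsup_{N\to\infty}\int_0^1\big\|\partial_t\mathsf p_t-(T-ta_N)\,\mathsf p_t\big\|_{\ell^1}\,{\rm d}t\le C_0\|\delta-\Gamma u\|.\]
At each point of $\mathbb N_0^N$ we have
\[\mathsf p_1{\rm e}^{-T+a_N/2}-\mathsf p_0=\int_0^1{\rm e}^{-tT+t^2a_N/2}\big(\partial_t\mathsf p_t-(T-ta_N)\,\mathsf p_t\big)\,{\rm d}t.\]
Summing over $\{|T|\le M\}$ yields
\[\limsup_{N\to\infty}\E\big[\,|{\rm e}^{\mathcal L_N-T+a_N/2}-1|\,;\ |T|\le M\big]\le C_0\,{\rm e}^{M+|a(u)|}\,\|\delta-\Gamma u\|.\]
By Lemma~\ref{lem:clt}, $\limsup_N\PP(|T|>M)\le\langle u,\Gamma u\rangle/(r!M^2)$. Now let $u\to\Gamma^{-1}\delta$, so that $a(u)$ and $\langle u,\Gamma u\rangle/r!$ both tend to $\mathcal I$, and then let $M\to\infty$. This proves \eqref{eq:lan}. The limit law follows from Lemma~\ref{lem:clt}.\hfill$\Box$

\section{Optimality of the method of moments}\label{sec:opt}

We return to the age-structured model and fix a regular $\bs\theta$. Suppose first that $|\A|\ge3$. Let $\zeta\mapsto\bs\vartheta(\zeta)$, for $\zeta$ near $0\in\mathbb R^q$, be a smooth chart of the level set of $\Phi$, with $\bs\vartheta(0)=\bs\theta$. Let $B$ be its $d\times q$ Jacobian at $0$, and let $\delta_\zeta\in\mathscr H_3$ be the derivative of $\kappa_3$ at $\bs\theta$ in the direction $B\zeta$. Define a symmetric matrix $\mathcal J$ and a covariance matrix $\Sigma_*$ by
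\[\zeta^\top\mathcal J\zeta:=\tfrac16\langle\delta_\zeta,\Gamma^{-1}\delta_\zeta\rangle,\qquad\Sigma_*:=B\,\mathcal J^{-1}B^\top.\]
By Theorem~\ref{thm:id}, the differential of $\bs m$ is injective. Its first- and second-order entries vanish on $\mathscr T_{\bs\theta}$, so $\delta_\zeta\ne0$ for $\zeta\ne0$. Thus $\mathcal J$ is positive definite, and $\Sigma_*$ has range $\mathscr T_{\bs\theta}$.

We improve $\hat{\bs\theta}_N$ by one Gauss--Newton step. Split a vector of the format of $\bs m_L$ as $(\bs e',\bs e'')$, where $\bs e''$ holds the third-order entries, and split the Jacobian of $\bs m_L$ as $(J',J'')$. Let $\Omega_L$ be the limiting covariance of the third-order part of $\sqrt{N/V}(\hat{\bs m}_L-\bs m_L)$ as $N,V\to\infty$. By \eqref{eq:third} and Lemma~\ref{lem:clt}, it is positive definite and continuous in the parameter. Among the $v\in\mathbb R^d$ that minimize $|\bs e'-J'v|$, let $A_L(\bs\theta)(\bs e',\bs e'')$ be the one that minimizes $(\bs e''-J''v)^\top\Omega_L^{-1}(\bs e''-J''v)$. Set
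\[\tilde{\bs\theta}_{N,L}:=\hat{\bs\theta}_N+A_L(\hat{\bs\theta}_N)\big(\hat{\bs m}_L-\bs m_L(\hat{\bs\theta}_N)\big).\]

\begin{theorem}[Optimality]\label{thm:opt}
Let $\bs\theta$ be regular, let $|\A|\ge3$, and let $N,V\to\infty$.
\begin{itemize}
\item[(i)] If $N/V$ does not tend to infinity, then for any fixed small $\zeta\ne0$ no estimator of $\bs p$ is consistent at both $\bs\theta$ and $\bs\vartheta(\zeta)$.
\item[(ii)] Suppose that $N/V\to\infty$. For every sequence of estimators $\check{\bs\theta}_N$, and every continuous loss $w\ge0$ with convex symmetric sublevel sets,
\[\lim_{R\to\infty}\liminf_{N\to\infty}\sup_{|\zeta|\le R\sqrt{V/N}}\E_{\bs\vartheta(\zeta)}\,w\big(\sqrt{N/V}(\check{\bs\theta}_N-\bs\vartheta(\zeta))\big)\ge\E\,w\big(\mathscr N(0,\Sigma_*)\big).\]
\item[(iii)] Suppose that $N/V\to\infty$. For every $\zeta\in\mathbb R^q$, under $\bs\theta_N:=\bs\vartheta(\zeta\sqrt{V/N})$,
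\[\sqrt{N/V}\,(\tilde{\bs\theta}_{N,L}-\bs\theta_N)\to\mathscr N(0,\Sigma_L)\]
in distribution. The matrices $\Sigma_L$ do not depend on $\zeta$, and they decrease to $\Sigma_*$ as $L\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) The two parameters have the same first and second cumulants. By Theorem~\ref{thm:id}, their third cumulants differ. They also have different $\bs p$. Indeed, they share $\bs f$, so equal $\bs p$ would give equal $\bs\nu$, and then equal $\bs\lambda$ because $\Lambda$ is invertible. A consistent estimator of $\bs p$ would thus give a test whose errors tend to zero. Corollary~\ref{cor:test} with $r=3$ excludes this along any subsequence on which $N/V$ has a finite limit.

(ii) Take $r=3$, so that $\varepsilon_N=\sqrt{V/N}\to0$, and put $\pi_N:=\pi_{\bs\vartheta(\varepsilon_N\zeta)}$. By \eqref{eq:score},
\[\pi_N(y)\le{\rm e}^{C\varepsilon_N|y|}\pi_{\bs\theta}(y),\qquad|\Delta_N(y)|\le C|y|\,{\rm e}^{C\varepsilon_N|y|}\pi_{\bs\theta}(y).\]
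So \eqref{eq:dom} holds for large $N$, and Theorem~\ref{thm:lan} applies with $\delta=\delta_\zeta$. By \eqref{eq:lan} and Lemma~\ref{lem:clt}, the log-likelihood ratios converge, jointly for finitely many $\zeta$, to
\[\zeta^\top Y-\tfrac12\zeta^\top\mathcal J\zeta,\qquad Y\sim\mathscr N(0,\mathcal J).\]
Moreover, $(\bs\vartheta(\varepsilon_N\zeta)-\bs\theta)/\varepsilon_N\to B\zeta$. Under these two conditions, the H\'ajek--Le Cam minimax theorem \cite[Theorem 3.11.5]{VW} bounds the local asymptotic risk from below by $\E\,w(\mathscr N(0,B\mathcal J^{-1}B^\top))$.

(iii) Near $\bs\theta$, the space $\ker J'=\ker{\rm d}\Phi$ has constant dimension, and $J''$ is injective on it. So $A_L$ is a well-defined linear map, continuous in the parameter, and it is a left inverse of the Jacobian of $\bs m_L$. By Theorem~\ref{thm:an} and a Taylor expansion of $\bs m_L$,
\[\sqrt{N/V}\,(\tilde{\bs\theta}_{N,L}-\bs\theta)=A_L(\bs\theta)\,\sqrt{N/V}\,(\hat{\bs m}_L-\bs m_L(\bs\theta))+o_\PP(1).\]
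By \eqref{eq:low}, only the third-order entries contribute in the limit. On these, $A_L$ is generalized least squares over $\mathscr T_{\bs\theta}$. The limit under $\bs\theta$ is therefore $\mathscr N(0,\Sigma_L)$, where
\[\Sigma_L=B\mathcal J_L^{-1}B^\top,\qquad\mathcal J_L:=(J''B)^\top\Omega_L^{-1}J''B.\]
By \eqref{eq:third} and Lemma~\ref{lem:clt},
\[\zeta^\top\mathcal J_L\zeta=\sup_{u\ne0\text{ of range }L}\frac{\langle u,\delta_\zeta\rangle^2}{6\langle u,\Gamma u\rangle}.\]
This increases to $\zeta^\top\mathcal J\zeta$, because kernels of finite range are dense.

Finally, by \eqref{eq:lan} and Le Cam's third lemma, passing to $\bs\theta_N$ shifts the limit of $T_N(u)$ by $\langle u,\delta_\zeta\rangle/6$. The limit of the estimator is thus shifted by $A_L(\bs\theta)(0,J''B\zeta)=B\zeta$, which centering at $\bs\theta_N$ removes.
\end{proof}

Theorem~\ref{thm:an} and part (i) show that, for $|\A|\ge3$, the condition $N/V\to\infty$ is necessary and sufficient for consistent estimation. Suppose that $K\ge2$ and all groups receive immigrants. Then Lemma~\ref{lem:gen} shows that, for almost every $\bs\theta$, each $p_a$ and each $\nu_a$ varies along the level set and has a positive diagonal entry in $\Sigma_*$. So both lower bounds apply to each of these rates separately.

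For $|\A|\le2$ the rate is different. Assume $N/V\to\infty$, and fit the first- and second-order entries of $\hat{\bs m}$ by least squares over the ball of radius $(V/N)^{1/4}$ around $\hat{\bs\theta}_N$. With probability tending to one, this ball contains $\bs\theta$. Since $J'$ is now injective, \eqref{eq:low} shows that the error is $O_\PP(N^{-1/2})$. The threshold of three groups in Theorem~\ref{thm:opt}(ii) is therefore sharp.

\section{Extensions}\label{sec:ext}

Section~\ref{sec:lan} used only condition \eqref{C}. We describe two further settings that it covers.

\subsection{Different observation schemes}
Consider any subcritical branching process with finitely many types, Poisson immigration, and offspring laws with an exponential moment. Suppose that at each time every individual is counted independently, with a probability in $[0,1]$ that depends on its type. This includes imperfect detection, and the schemes of \cite{BMW} in which only juveniles or only adults are seen.

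Discard the families that are never seen, and index the others by the time at which they are first seen. The counts then form a cluster process. Here $\|y\|$ is at most the total progeny of the family, which has an exponential moment. So Corollary~\ref{cor:test} applies as soon as a family can be seen exactly once.

\subsection{Other offspring distributions}
Every exponent in Corollary~\ref{cor:test} occurs already with two age groups. Take $K=1$ and $\A=\{0\}$. Replace the Poisson offspring number by a bounded variable $G$ with $p_1\E[G]<1$, and consider two laws for $G$ whose moments first differ at order $r\ge3$.

Joint moments of order $k$ of a family depend only on the first $k$ moments of $G$. So the cumulants of $Z$ agree below order $r$. On the other hand, conditioning on the first generation gives
\[(1-p_1\E[G])\,\E|C^{(0)}|^r=p_1\,\E[G^r]\,\big(\E|C^{(0)}|\big)^r+\text{terms that agree for the two laws}.\]
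Since $\sum_{i_2,\dots,i_r}\kappa_r(0,i_2,\dots,i_r)=\lambda_0\E|C^{(0)}|^r$, the cumulants of order $r$ differ. The number of counts needed to distinguish the two laws is thus of order $V^{r-2}$.

\section{Discussion and concluding remarks}\label{sec:disc}

We have shown that total counts identify almost every Poisson Leslie model with immigration, for any number of age groups. Once three groups receive immigrants, part of the parameter is visible only from the third moments on. The record must then be long compared with the population size, and in that regime no procedure, likelihood-based or otherwise, has a smaller local asymptotic minimax risk than moment estimators can approach.

Several questions remain open. Our inversion does not cover the exceptional set where $H$ or $\Lambda$ is singular. For $|\A|\le2$, we have not determined whether second moments identify the model globally, which would remove the condition $N/V\to\infty$. The efficiency statement concerns $V\to\infty$, and we make no such claim for fixed $V$. Finally, the likelihood expansion relies on Poisson immigration and a constant environment.

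\appendix
\section{Proof of Lemma~\ref{lem:gen}}\label{app}

By \eqref{eq:cov}, the entries of $H$, $\Lambda$ and $\Phi$ are rational in $\bs\theta$. They stay smooth when some $\nu_a$ or $\lambda_a$ vanish. Each assertion of the lemma says that some minor is not identically zero. It is therefore enough to verify it at one point, which may lie on this part of the boundary of $\Theta$.

\smallskip
(I) \emph{The matrices $H$ and $\Lambda$.} At $\bs\nu=0$ a family is a single individual, and for $h\geq0$
\[\gamma(h)=\sum_a\lambda_a\sum_{b=a+h}^K\frac{\ell_b}{\ell_a}.\]
So $H$ is triangular with diagonal entries $\lambda_0\ell_K>0$. The entry $(h,a)$ of $\Lambda$ is positive for $a+h\le K$ and zero otherwise. Both matrices are invertible.

\smallskip
(II) \emph{Coordinates.} Put $x_h:=\lambda_0\ell_h$ for $0\le h\le K$, and $x_h:=0$ for $h>K$. For $b\in\A\setminus\{0\}$ put $z_b:=\lambda_b/x_b$. Then $(\bs f,\bs x,\bs z)$ parametrizes the model. At $\bs f=0$,
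\[\gamma(h)-\gamma(h+1)=x_h+\sum_bz_bx_{h+b},\qquad\gamma(K+1)=0.\]
Hence $(\bs f,\gamma(0),\dots,\gamma(K),\bs z)$ are local coordinates near $\bs f=0$, $\bs z=0$. This settles the rank condition for $\A=\{0\}$. In these coordinates, at $\bs f=0$ and $\bs z=0$,
\begin{equation}\label{eq:dx}\partial x_h/\partial z_b=-x_{h+b}.\end{equation}

\smallskip
(III) \emph{The rank for $|\A|\ge2$.} It remains to show that, in the new coordinates, some $\partial E/\partial z_b$ is not identically zero, where
\[E:=\gamma(0)-\kappa_1=\sum_y\pi_{\bs\theta}(y)\sum_ny_n(y_n-1).\]
This quantity counts ordered pairs of members of one family who are alive at the same time.

Let $K\ge2$, and take $f_a=0$ for $a\ne K-1$. To first order in $f_{K-1}$, a pair consists of a newborn and its parent, who has survived to age $K$. Thus
\[E=2\mu_{K-1}\nu_{K-1}p_K+O(f_{K-1}^2)=f_{K-1}\chi+O(f_{K-1}^2),\qquad\chi:=2x_0\Big(1+\sum_{b<K}z_b\Big)\frac{x_K}{x_{K-1}}.\]
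All functions involved are analytic, so the expansion may be differentiated in $\bs z$. By \eqref{eq:dx}, at $\bs f=0$ and $\bs z=0$,
\[\frac{\partial\log\chi}{\partial z_b}=1_{\{b<K\}}-\ell_b+1_{\{b=1\}}\,p_K\ne0,\qquad b\in\A\setminus\{0\}.\]
Hence $\partial E/\partial z_b\ne0$ for small $f_{K-1}>0$.

For $K=1$ the leading pairs are siblings, counted as juveniles and again as adults. Then $E=f_1^2\chi+O(f_1^3)$ with $\chi:=x_1(1+z_1)(1+x_0^2/x_1^2)$, and
\[\frac{\partial\log\chi}{\partial z_1}=1-\frac{2p_1}{1+p_1^2}>0 .\]

\smallskip
(IV) \emph{Individual rates.} Let $K\ge2$ and $\A=\{0,\dots,K\}$. As $\nu_a=f_a/\ell_a$, it suffices to show that the Jacobians of $(E,\ell_a)$ and $(E,p_a)$ with respect to $(z_1,z_K)$ are not identically zero. By (III), we may replace $E$ by $\log\chi$ and evaluate at $\bs f=0$, $\bs z=0$. The gradients of $\log\chi$ and $\log\ell_a$ are
\[(1+p_K-p_1,\ -\ell_K)\qquad\text{and}\qquad(p_1-p_{a+1},\ \ell_K).\]
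Their determinant is $\ell_K(1+p_K-p_{a+1})>0$. This covers every $\nu_a$, and also $p_1=\ell_1$. For $a\ge2$ we have $\log p_a=\log\ell_a-\log\ell_{a-1}$. The determinant is then $\ell_K(p_a-p_{a+1})$, which is not identically zero.\hfill$\Box$

\end{document}
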